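\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Purely Private Convex Learning:\\
The Optimal Rate for Every Dimension and Every Domain Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu et al.\ (2015) proved that output perturbation learns every
convex-Lipschitz-bounded problem in $d$ dimensions with pure
$\eps$-differential privacy and excess error about $\sqrt{d/(n\eps)}$. Later work
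lowered the cost of privacy to $d/(n\eps)$. This is optimal over unrestricted data
domains, and it is vacuous once $d\ge n\eps$. We determine the minimax error, up to
universal constants, as a function of the dimension, the sample size, the privacy
level, the confidence, \emph{and the number $N$ of possible records}. The cost of
privacy is $\sqrt{k\min\{k,\ln(eN/k)\}}/(n\eps)$, where $k=\min\{d,N,n\eps\}$.
In particular, \emph{every} convex-Lipschitz-bounded problem on $b$-bit records can
be learned with error $O(\sqrt{b/(n\eps)})$, whatever the dimension and without
smoothness. For strongly convex losses the optimal rate is the square of the convex
one. Our mechanism splits each adaptively chosen matrix of subgradients into bands of
singular values and protects each band by its own sparse perturbation of the data.
\end{abstract}

\section{Introduction}

Regression models and support vector machines are often trained on records that are
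sensitive but short. A patient may be described by a few dozen categorical
attributes, while the model, after interaction terms or a kernel expansion, has more
parameters than there are patients. This paper asks what pure differential privacy
(DP) costs when both sizes are taken into account.

We build on the main theorem of Wu, Fredrikson, Wu, Jha and Naughton~\cite{WFWJN15}.
For a convex $\rho$-Lipschitz loss on an $R$-bounded subset of $\Real^d$, they show
that output perturbation is $\eps$-DP and has, with probability $1-\delta$, excess
generalization error
\begin{equation}\label{eq:wu}
O\left(\rho R\sqrt{\frac{d\ln(d/\delta)}{n\delta\eps}}\right).
\end{equation}
Later mechanisms attain $\rho R(1/\sqrt n+d/(n\eps))$, in expectation~\cite{GTU23}
and, up to logarithmic factors, with high probability~\cite{ALD21,Lowy26}. The term
$d/(n\eps)$ is matched by a packing argument~\cite{HT10,BST14}. That argument,
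however, uses exponentially many records in $d$, so it does not apply to the example
above.

We find the optimal rate for every number $N\in\{2,3,\dots,\infty\}$ of possible
records. Put
\begin{equation}\label{eq:tau}
k=\min\{d,N,n\eps\},\qquad \Lambda=\ln\frac{eN}{k},\qquad
\tau_n=\frac{\sqrt{k\min\{k,\Lambda\}}}{n\eps},
\end{equation}
and
\begin{equation}\label{eq:alpha}
\alpha_n(\delta)=\tau_n+\sqrt{\frac{\ln(1/\delta)}{n}}+\frac{\ln(1/\delta)}{n\eps}.
\end{equation}
For $\eps\le1$ and $\delta\le1/16$, we prove that the minimax excess error is
$\Theta(\rho R\min\{1,\alpha_n(\delta)\})$. The privacy term has four regimes.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\hline
Regime & $\tau_n$\\
\hline
$k\le\Lambda$ (for instance $N=\infty$) & $\min\{1,d/(n\eps)\}$\\
$k=d>\Lambda$ & $\sqrt{d\ln(eN/d)}/(n\eps)$\\
$k=N$ & $\sqrt N/(n\eps)$\\
$k=n\eps>\Lambda$ & $\sqrt{\ln(eN/(n\eps))/(n\eps)}$\\
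\hline
\end{tabular}
\end{center}

In the first regime our gain over~\cite{ALD21,Lowy26} is only in logarithmic
factors. In the others it can be polynomial in $d$, and for $d\ge n\eps$ it replaces
a vacuous guarantee. We always have $\tau_n\le\sqrt{\ln(eN)/(n\eps)}$. So the rate
$\sqrt{d/(n\eps)}$ of~\eqref{eq:wu} remains achievable when the number of parameters
is replaced by the number of bits in one record. The standard way to exploit a finite
domain under pure DP is to select among the solutions of all small databases, as
in~\cite{BLR13}. It gives only a cube-root rate $(\ln N/(n\eps))^{1/3}$.

For \emph{linear} losses, learning reduces to releasing one fixed vector of averages,
and rates of this shape are known from query release~\cite{HT10,Nik23}. For a general
convex loss, the averages that we need depend on where the optimizer goes, and hence
on the noise already added. We use the sparse input perturbation recently introduced
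by Zou~\cite{Zou26}. If that perturbation is made so rare that it is usually absent,
it costs a factor $\sqrt{\ln N}$. To pay only $\sqrt\Lambda$ we must let it occur, and
then an adaptive gradient computation may amplify it. Our main technical step
controls this amplification for every possible trajectory.

The contributions of the paper are the following.
\begin{itemize}
\item We give a purely private way to answer adaptively chosen gradient queries. It
splits each query by singular values and gives each band its own level of sparsity.
\item We use it to release the regularized empirical risk minimizer to within
$O(\rho\tau_n/\lambda)$, where $\lambda$ is the regularization parameter. Output
perturbation achieves $O(\rho d/(\lambda n\eps))$.
\item We prove excess error $O(\rho R\alpha_n(\delta))$ for convex losses and
$O(\rho^2\alpha_n(\delta)^2/\lambda)$ for $\lambda$-strongly convex losses. The
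assumptions on the loss are those of~\cite{WFWJN15}.
\item We show that both bounds are optimal up to constants throughout the parameter
range.
\end{itemize}

Section~\ref{sec:prelim} collects background. Section~\ref{sec:main} gives the
mechanisms and their guarantees, and Section~\ref{sec:app} applies them to standard
models. Section~\ref{sec:related} reviews earlier work and
Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Learning Theory}
A learning problem consists of a sample space $Z$, a hypothesis space $\cH$ and a
loss $\ell:\cH\times Z\to\Real$. All three are public. For a distribution $\cD$ on
$Z$, the generalization error is $L_\cD(w)=\Exp_{z\sim\cD}\,\ell(w,z)$, and
$L_\cD^*$ is its minimum over $\cH$. The learner receives
$S=(z_1,\dots,z_n)\sim\cD^n$, whose empirical loss is
$L_S(w)=\frac1n\sum_i\ell(w,z_i)$. When $N=|Z|$ is finite, $h\in\Real^N$ denotes the
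histogram of $S$, so that $h_z=|\{i:z_i=z\}|$.

\subsection{Convex Optimization}
Throughout, $\cH\subseteq\Real^d$ is nonempty, closed and convex, and $\|\cdot\|$ is
the Euclidean norm. We call $\cH$ $R$-bounded if it lies in the ball of radius $R$
about the origin. We write $\Pi_K$ for the projection onto a closed convex set $K$.
A function $f$ is $\lambda$-strongly convex if $f-\frac\lambda2\|\cdot\|^2$ is convex.
If $v$ minimizes such a function over $\cH$, then
\begin{equation}\label{eq:growth}
f(u)-f(v)\ge\frac\lambda2\|u-v\|^2\qquad\text{for all }u\in\cH.
\end{equation}
A convex $\rho$-Lipschitz function $f$ on $\cH$ has the convex $\rho$-Lipschitz
extension $\inf_{u\in\cH}\{f(u)+\rho\|\cdot-u\|\}$. Hence we can fix a measurable
choice of subgradients $g(w,z)$ of $\ell(\cdot,z)$ with $\|g(w,z)\|\le\rho$.

\subsection{Differential Privacy}
Two training sets of size $n$ are neighbors if they differ in one position. A
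mechanism $\mathcal M$ is $\eps$-DP~\cite{DMNS06} if
$\Pr[\mathcal M(S)\in E]\le e^\eps\Pr[\mathcal M(S')\in E]$ for all neighbors $S,S'$
and all events $E$. In this paper $\delta$ is always a failure probability for
accuracy, never a privacy parameter.

Let $\mathrm{SL}(p,\mu)$ be the law of a variable that is zero with probability
$1-p$ and otherwise has the Laplace density $\frac\mu2e^{-\mu|x|}$. Its second moment
is $2p/\mu^2$. The next lemma is the Gaussian form of Zou's input smoothing
principle~\cite{Zou26}. We prove it in the appendix with the constants that we use.

\begin{lemma}[Input Smoothing]\label{lem:smooth}
Let $B$ be a matrix with $N$ columns, each of norm at most $\mu$, and let $y$ be any
vector. Let $\eta\in\Real^N$ have independent $\mathrm{SL}(p,\mu)$ coordinates, where
$0<p\le e^{-2}$. Then $Q(h)=\Exp_\eta\exp(-\frac12\|y-B(h+\eta)\|^2)$ satisfies
\[
|\ln Q(h)-\ln Q(h')|\le3\mu\sqrt{\ln(1/p)}\,\|h-h'\|_1
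\qquad\text{for all }h,h'\in\Real^N.
\]
\end{lemma}

\subsection{Our Setting}
Each $\ell(\cdot,z)$ is convex and $\rho$-Lipschitz on $\cH$, and need not be
differentiable. We take $0<\eps\le1$ and $0<\delta\le1/16$. Where $\rho$ is not
displayed, the loss has been scaled so that $\rho=1$. The letter $C$ denotes a
universal constant that may change from line to line.

The quantity $n\eps\tau_n=\sqrt{\min\{k^2,k\ln(eN/k)\}}$ is nondecreasing in
$k\in(0,N]$, and $k$ is nondecreasing in $n$. Therefore
\begin{equation}\label{eq:scale}
\alpha_m(2^{-i}\delta)\le(i+1)\frac nm\,\alpha_n(\delta)
\qquad\text{for }1\le m\le n,\ i\ge0.
\end{equation}

\section{Differential Privacy, Stability and the Size of the Domain}\label{sec:main}

The argument has four parts.

\medskip\noindent\textbf{Adaptive Gradients with Pure DP.}
Section~\ref{sec:bands} describes a private subgradient method whose noise is of size
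$O(\tau_n)$ after averaging over the iterations.

\medskip\noindent\textbf{A Replacement for Output Perturbation.}
Section~\ref{sec:release} shows that this method approaches the regularized
minimizer. Norm stability then gives an exponential tail at a constant cost in
privacy.

\medskip\noindent\textbf{Generalization.}
Section~\ref{sec:gen} turns these distance guarantees into bounds on the excess error.

\medskip\noindent\textbf{Optimality.}
Section~\ref{sec:lower} gives the matching lower bounds.

\medskip
For a center $c\in\cH$ and a parameter $\lambda>0$, we write
\[
\vartheta_S(w)=L_S(w)+\frac\lambda2\|w-c\|^2,\qquad
\bar w_S=\arg\min_{w\in\cH}\vartheta_S(w).
\]
We define $\vartheta_\cD$ and $\bar w_\cD$ in the same way from $L_\cD$. The
following facts are standard~\cite{BE02,SSSS09}. The second is the $\ell_2$-RO
stability on which the analysis of Wu et al.\ rests.

\begin{lemma}[Stability]\label{lem:stable}
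\emph{(i)} $\|\bar w_S-c\|\le1/\lambda$.
\emph{(ii)} For neighbors $S,S'$, we have $\|\bar w_S-\bar w_{S'}\|\le2/(\lambda n)$.
\emph{(iii)} With probability at least $1-\delta$ over $S\sim\cD^n$,
\[
\|\bar w_S-\bar w_\cD\|\le\frac{2+\sqrt{2\ln(1/\delta)}}{\lambda\sqrt n}.
\]
\end{lemma}

\subsection{Sparse Noise for Adaptive Gradients}\label{sec:bands}

In this subsection we assume $k>\Lambda$. Then $N$ is finite, $k>1$, and
$\tau_n=\sqrt{k\Lambda}/(n\eps)$.

At a point $w$, let $A$ be the $d\times N$ matrix with columns $g(w,z)$. Then $Ah/n$
is a subgradient of $L_S$. Perturbing $h$ by $\eta$ adds the error $A\eta/n$. Since
$w$ is computed from earlier answers, $A$ depends on $\eta$, and we cannot count on
the signs of $\eta$ to cancel. We will use only the operator norm of $A$. It can be as
large as $\sqrt N$, but large singular values are few. In those few directions we can
afford more Gaussian noise, and Lemma~\ref{lem:smooth} then allows a sparser $\eta$.

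Let $J=\lceil\log_4k\rceil$. A singular value $s>0$ of $A$ belongs to \emph{band} $0$
if $s^2\le N/k$, and to band $j\ge1$ if $4^{j-1}N/k<s^2\le4^jN/k$. Let $P_j$ be the
orthogonal projection onto the span of the left singular vectors in band $j$. The
columns of $A$ have norm at most $1$, so its squared singular values sum to at most
$N$. Consequently
\begin{equation}\label{eq:bands}
A=\sum_{j=0}^JP_jA,\qquad \|P_jA\|_{\rm op}\le2^j\sqrt{N/k},\qquad
\operatorname{rank}P_j\le4^{1-j}k\quad(j\ge1).
\end{equation}

We call the problem \emph{low-dimensional} if $\min\{d,N\}\le n\eps$. In that case
$\operatorname{rank}P_0\le k$, so the rank bound holds for $j=0$ too. Otherwise the
problem is \emph{high-dimensional}: $k=n\eps$, and the noisy answer in band $0$ may be
too long to use. We then predict that answer from a synthetic distribution $q_t$ on
$Z$, which we train by multiplicative weights. The parameters are
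\begin{equation}\label{eq:param}
T=n^2,\quad \eps_j=\frac{2^{-j/2}\eps}{32},\quad
p_j=16^{-j}\Big(\frac{k}{eN}\Big)^2,\quad
\mu_j=\frac{\eps_j}{6\sqrt{\ln(1/p_j)}},\quad
\sigma_j=\frac{\sqrt T}{\mu_j},\quad \kappa=\frac{n\eps}{T}.
\end{equation}

\begin{algo}[Banded Subgradient Descent]\label{alg:band}
\emph{Input:} $S$, $\eps$, $c$, $\lambda$.
\begin{enumerate}
\item For $j=0,\dots,J$, draw $\eta_j\in\Real^N$ with independent
$\mathrm{SL}(p_j,\mu_j)$ coordinates. These vectors are drawn once and kept secret.
\item Let $\tilde h=h+\nu$, where $\nu$ has independent Laplace coordinates of scale
$16/\eps$. Let $q_1$ be the distribution with $q_1(z)\propto|\tilde h_z|+16/\eps$.
Put $w_1=c$ and $K=\{w\in\cH:\|w-c\|\le1/\lambda\}$.
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Form the matrix $A_t$ with columns $g(w_t,z)$, its band projections $P_{t,j}$,
and $A_{t,j}=P_{t,j}A_t$.
\item For each $j$, draw a fresh $\xi_{t,j}\sim\mathcal N(0,I_d)$ and put
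$y_{t,j}=A_{t,j}(h+\eta_j)+\sigma_j\xi_{t,j}$.
\item In the low-dimensional case put $v_t=P_{t,0}\,y_{t,0}/n$. In the
high-dimensional case put $v_t=A_{t,0}\,q_t$ and
\[
q_{t+1}(z)\propto q_t(z)\exp\big(-\kappa\ip{a_{t,z}}{v_t-y_{t,0}/n}\big),
\]
where $a_{t,z}$ is column $z$ of $A_{t,0}$.
\item Put $\hat g_t=v_t+\frac1n\sum_{j\ge1}P_{t,j}\,y_{t,j}$ and
\[
w_{t+1}=\Pi_K\Big(w_t-\frac{2}{\lambda(t+1)}\big(\hat g_t+\lambda(w_t-c)\big)\Big).
\]
\end{enumerate}
\item Output $w_{T+1}$.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:private}
Algorithm~\ref{alg:band} is $(\eps/4)$-differentially private.
\end{proposition}

The privacy costs add over the bands. Within a band, all $T$ iterations are covered by
a single use of Lemma~\ref{lem:smooth}. The next lemma measures the two kinds of noise.

\begin{lemma}[Banding Lemma]\label{lem:band}
Let $\Gamma=\frac1n\sqrt{N/k}\,\sum_{j=0}^J2^j\|\eta_j\|$. In every run, and for every
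$t$, we have $\frac1n\sum_j\|A_{t,j}\eta_j\|\le\Gamma$. Moreover,
\[
\Exp\,\Gamma^2\le C\tau_n^2
\qquad\text{and}\qquad
\sum_{j=0}^J4^{1-j}k\,\frac{\sigma_j^2}{n^2}\le CT\tau_n^2.
\]
\end{lemma}

The bound by $\Gamma$ holds however strongly the iterates depend on the $\eta_j$. The
last sum bounds the variance of the Gaussian noise in $\hat g_t$. That noise is fresh
at each step, so the factor $T$ averages out.

\subsection{Releasing a Stable Minimizer}\label{sec:release}

We first check that the synthetic distribution predicts band $0$ well on average. Let
$r_t=A_{t,0}(q_t-h/n)$ in the high-dimensional case, and $r_t=0$ otherwise.

\begin{lemma}\label{lem:mw}
In Algorithm~\ref{alg:band}, $\frac1T\sum_{t=1}^T\Exp\|r_t\|^2\le C\tau_n^2$.
\end{lemma}

The dimension disappears because the update of $q_t$ sees the Gaussian noise only
through inner products with vectors of norm at most $1$. Starting from the noisy
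histogram, instead of the uniform distribution, replaces the usual $\ln N$ by
$\Lambda$. Together with Lemma~\ref{lem:band} this gives the following.

\begin{proposition}\label{prop:accurate}
There is a universal constant $C_1$ such that, whenever $k>\Lambda$, the output of
Algorithm~\ref{alg:band} satisfies
$\Exp\|w_{T+1}-\bar w_S\|^2\le(C_1\tau_n/\lambda)^2$ for every $S$.
\end{proposition}

Output perturbation weights each point by a factor that decays exponentially with its
distance from $\bar w_S$. We obtain a high-probability guarantee by applying such a
weight to the output law of Algorithm~\ref{alg:band}, in place of Lebesgue measure.

\begin{algo}[Release]\label{alg:release}
\emph{Input:} $S$, $\eps$, $c$, $\lambda$.
\begin{enumerate}
\item If $k\le\Lambda$ and $k=n\eps$, output $c$.
\item If $k\le\Lambda$ and $k<n\eps$, output $\Pi_\cH(\bar w_S+x)$, where
$x\in\Real^d$ has density proportional to $\exp(-\eps\lambda n\|x\|/2)$.
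\item If $k>\Lambda$, run Algorithm~\ref{alg:band} to get a point $w$, and accept it
with probability
\[
a_S(w)=\exp\Big(-\frac{\eps\lambda n}{8}
\max\Big\{0,\ \|w-\bar w_S\|-\frac{2C_1\tau_n}{\lambda}\Big\}\Big).
\]
Repeat with fresh randomness until a point is accepted. Output only that point.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:release}
Algorithm~\ref{alg:release} is $\eps$-differentially private. For every $S$, its
output $w\in\cH$ satisfies, with probability at least $1-\delta$,
\[
\|w-\bar w_S\|\le\frac C\lambda\Big(\tau_n+\frac{\ln(1/\delta)}{n\eps}\Big).
\]
If $S\sim\cD^n$, then $\|w-\bar w_\cD\|\le C\alpha_n(\delta)/\lambda$ with probability
at least $1-\delta$.
\end{theorem}

\subsection{Generalization Error}\label{sec:gen}

One call to Algorithm~\ref{alg:release}, followed by the Lipschitz bound, would give
error $O(\lambda R^2+\alpha_n(\delta)/\lambda)$. That tradeoff is the source of the
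square root in~\eqref{eq:wu}. We avoid it with the localization method of Feldman,
Koren and Talwar~\cite{FKT20}.

\begin{algo}[Localization]\label{alg:local}
\emph{Input:} $S$ with $n\ge2$, $\eps$, $c_0\in\cH$, $\lambda$.
\begin{enumerate}
\item Let $I=\lfloor\log_2n\rfloor$. Take disjoint blocks $S_1,\dots,S_I$ at fixed
positions of $S$, with $|S_i|=\lfloor2^{-i}n\rfloor$.
\item For $i=1,\dots,I$, let $c_i$ be the output of Algorithm~\ref{alg:release} on
$S_i$ with budget $\eps$, center $c_{i-1}$ and parameter $\lambda_i=16^{i-1}\lambda$.
\item Output $c_I$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:local}
Algorithm~\ref{alg:local} is $\eps$-differentially private. For every $\cD$ and every
fixed $u\in\cH$, with probability at least $1-\delta$,
\[
L_\cD(c_I)-L_\cD(u)\le\frac\lambda2\|u-c_0\|^2+\frac{C\alpha_n(\delta)^2}{\lambda}.
\]
\end{lemma}

\medskip\noindent\textbf{Strongly Convex Loss.}
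Here Wu et al.\ obtain $O(\rho^2d\ln(d/\delta)/(\lambda n\delta\eps))$. We spend half
of the sample on finding a good center, and then localize.

\begin{theorem}\label{thm:strong}
Let $\ell$ be $\lambda$-strongly convex and $\rho$-Lipschitz on
$\cH\subseteq\Real^d$, and let $|Z|=N\le\infty$. There is an $\eps$-differentially
private learner whose output $w\in\cH$ satisfies, for every $\cD$, with probability at
least $1-\delta$,
\[
L_\cD(w)-L_\cD^*\le C\,\frac{\rho^2}{\lambda}\min\{1,\alpha_n(\delta)^2\}.
\]
\end{theorem}

\medskip\noindent\textbf{General Convex Loss.}
Balancing the two terms of Lemma~\ref{lem:local} gives our main theorem.

\begin{theorem}\label{thm:main}
Let $\ell$ be convex and $\rho$-Lipschitz on an $R$-bounded set
$\cH\subseteq\Real^d$, and let $|Z|=N\le\infty$. Put $k=\min\{d,N,n\eps\}$. There is
an $\eps$-differentially private learner whose output $w\in\cH$ satisfies, for every
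$\cD$, with probability at least $1-\delta$,
\[
L_\cD(w)-L_\cD^*\le C\rho R\min\left\{1,\
\frac{\sqrt{k\min\{k,\ln(eN/k)\}}+\ln(1/\delta)}{n\eps}
+\sqrt{\frac{\ln(1/\delta)}{n}}\right\}.
\]
\end{theorem}

\subsection{Lower Bounds}\label{sec:lower}

Neither theorem can be improved by more than a constant factor.

\begin{theorem}\label{thm:lower}
There is a universal $c_*>0$ with the following property. For all $d,n\ge1$,
$2\le N\le\infty$, $\eps\le1$, $\delta\le1/16$ and $\rho,R>0$, there is a convex,
$\rho$-Lipschitz, $R$-bounded problem in $\Real^d$ with $|Z|=N$ on which every
$\eps$-differentially private learner has, for some $\cD$,
\[
\Pr\big[L_\cD(w)-L_\cD^*\ge c_*\rho R\min\{1,\alpha_n(\delta)\}\big]>\delta.
\]
For every $\lambda>0$, the same holds for a $\lambda$-strongly convex,
$\rho$-Lipschitz problem, with threshold
$c_*(\rho^2/\lambda)\min\{1,\alpha_n(\delta)^2\}$.
\end{theorem}

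The proof is a packing argument in the manner of Hardt and Talwar~\cite{HT10}, and the
losses in its first part are linear. Thus, in the worst case over problems with given
$d$ and $N$, nonsmooth convex losses are no harder than linear ones.

\section{Applications}\label{sec:app}

A continuous sample space can be handled by rounding the records.

\begin{corollary}\label{cor:cover}
Suppose a fixed map $\pi:Z\to Z$ takes at most $N_0$ values, where $N_0\ge2$, and
$|\ell(w,z)-\ell(w,\pi(z))|\le\gamma$ for all $w$ and $z$. Then
Theorem~\ref{thm:main} holds with $N_0$ in place of $N$ and with $2\gamma$ added to the
bound.
\end{corollary}

Indeed, applying $\pi$ to each record maps neighbors to neighbors and changes $L_\cD$
by at most $\gamma$ everywhere. In the examples below $\delta$ is constant, $\phi$ is a
feature map with $\|\phi(x)\|\le1$, and $\cH$ is the ball of radius $R$.

\medskip\noindent\textbf{SVM and Logistic Regression.}
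The hinge and logistic losses of $y\ip{w}{\phi(x)}$, for $y=\pm1$, are convex and
$1$-Lipschitz in $w$. If a record $(x,y)$ has $b$ bits, the excess error is
\[
O\left(\frac{R}{\sqrt n}+R\min\left\{\frac{d}{n\eps},\ \frac{\sqrt{db}}{n\eps},\
\sqrt{\frac{b}{n\eps}}\right\}\right).
\]
Adding derived features can therefore never raise this bound above
$O(R\sqrt{b/(n\eps)})$.

\medskip\noindent\textbf{Kernel Methods.}
Let $x$ range over the unit ball of $\Real^m$, and let $\phi$ be a $G$-Lipschitz map
into a Hilbert space, as for a Gaussian kernel of bandwidth $1/G$. Round $x$ to a net
of radius $1/(Gn)$. This gives $\gamma=R/n$ and $N_0\le2(1+2Gn)^m$. Projecting $w$ onto
the span of the features of the net changes no rounded loss, so the rounded problem is
finite-dimensional. For the same two losses we obtain a hypothesis of norm at most $R$
with excess error $O(R\sqrt{m\ln(2+Gn)/(n\eps)})$.

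\medskip\noindent\textbf{Linear Regression.}
For $|y|\le1$, the loss $(\ip{w}{\phi(x)}-y)^2$ is $(2R+2)$-Lipschitz on $\cH$. The
bound for $b$-bit records holds with the additional factor $R+1$.

\subsection{On Implementation}
Step~3 of Algorithm~\ref{alg:release} needs one exact regularized minimization, as output
perturbation does, and at most $4/3$ runs of Algorithm~\ref{alg:band} in expectation.
A run has $n^2$ iterations. Each uses $N$ subgradients, a singular value decomposition
and a projection. Given these primitives, the expected cost is polynomial in $n$, $d$
and $N$. It is thus exponential in the length of a record, and we make no claim of
practicality for long records.

\section{Related Work}\label{sec:related}

Output perturbation for regularized learning is due to Chaudhuri, Monteleoni and
Sarwate~\cite{CMS11}, and Wu et al.~\cite{WFWJN15} analyzed it without smoothness.
Bassily, Smith and Thakurta~\cite{BST14} found the optimal training error over
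unrestricted domains. The corresponding generalization bounds under pure DP are
in~\cite{ALD21,GTU23,Lowy26}. Our outer loop is the localization of~\cite{FKT20}. We
analyze it through distances to population minimizers, as Davis et al.~\cite{DDXZ21}
and Asi, Liu and Tian~\cite{ALT24} do. Ullman~\cite{Ull15} and Feldman, Guzm\'an and
Vempala~\cite{FGV17} used a finite domain to answer many convex minimization queries,
under approximate DP.

The closest results under pure DP concern fixed linear queries. Hardt and
Talwar~\cite{HT10} identified the role of $\ln(N/d)$, and Nikolov~\cite{Nik23} obtained
the dimension-free square-root rate for Euclidean error. Fitzsimons~\cite{Fit26}
obtained the square-root rate for the maximum error. Zou~\cite{Zou26} made an adaptive
transcript purely private by sparse Laplace input smoothing, using a perturbation that
is absent with high probability. Lemma~\ref{lem:smooth} is Zou's idea. Lin et
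al.~\cite{LWMW25} instead purify the output of a mechanism, which for convex learning
recovers $d/(n\eps)$ up to logarithms.

Several other ingredients are borrowed. Splitting a fixed workload into orthogonal
subspaces goes back to~\cite{HT10,NTZ13}. Predicting answers from a synthetic
distribution is the idea of private multiplicative weights~\cite{HR10}. The step sizes
are from~\cite{LSB12}. The rejection step is an exponential mechanism~\cite{MT07} over a
private base measure, related to the selection method of Liu and Talwar~\cite{LT19}. To
our knowledge, the banding of adaptive queries with a separate sparsity for each band
is new, as is the resulting characterization for general convex losses.

\section{Conclusion}\label{sec:conclusion}

We determined, up to constants, the error of purely private convex-Lipschitz-bounded
learning for every dimension and every domain size, and did the same for strongly
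convex losses. A large model forces the cost $d/(n\eps)$ only when the records are long
as well. Our mechanism enumerates the domain, and it remains open for which natural
losses these rates can be reached in time polynomial in $\ln N$.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:smooth}}
\begin{proof}
Put $u_0=\sqrt{2\ln(1/p)}\ge2$. Fix $h$ and a coordinate $z$, and condition on all
coordinates of $\eta$ other than $\eta_z$. As a function of the shift $x$ in coordinate
$z$, the integrand is a positive constant times $\varphi(x)=e^{ax-bx^2/2}$. Here
$0\le b\le\mu^2$, and $a=0$ if $b=0$. Both $\varphi$ and $\varphi'$ are bounded. Let
$\psi(x)=\Exp\,\varphi(x+\eta_z)$. We claim that
\begin{equation}\label{eq:psi}
|\psi'(0)|\le\mu(2+u_0)\,\psi(0).
\end{equation}

Write $W=\int\varphi(x)\frac\mu2e^{-\mu|x|}\,dx$. Then $\psi(0)=1-p+pW$, and
integration by parts gives
\[
|\psi'(0)|\le(1-p)|a|+\mu pW.
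\]
This proves~\eqref{eq:psi} if $|a|\le\mu(1+u_0)$. Otherwise $u=|a|/\mu-1$ exceeds
$u_0$. Integrating only over the half-line on which $ax\ge0$, we get
\[
W\ge\frac12\int_0^\infty e^{ux-x^2/2}\,dx
=\frac12e^{u^2/2}\int_{-u}^\infty e^{-x^2/2}\,dx\ge e^{u^2/2}.
\]
The function $(1+u)e^{-u^2/2}$ decreases for $u\ge1$, and $e^{-u_0^2/2}=p$. Hence
\[
|a|=\mu(1+u)\le\mu(1+u_0)\,p\,e^{u^2/2}\le\mu(1+u_0)\,pW,
\]
and~\eqref{eq:psi} follows again.

Averaging over the other coordinates of $\eta$ gives
$|\partial_zQ|\le\mu(2+u_0)Q$ at every $h$. Since
$2+u_0\le2u_0\le3\sqrt{\ln(1/p)}$, the lemma follows by integrating along the segment
from $h$ to $h'$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}
\begin{proof}
(i) Apply~\eqref{eq:growth} to $\vartheta_S$ at the point $c$. This gives
$\lambda\|c-\bar w_S\|^2\le L_S(c)-L_S(\bar w_S)\le\|c-\bar w_S\|$.

(ii) Let $v=\bar w_S$ and $u=\bar w_{S'}$. The function
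$\vartheta_S-\vartheta_{S'}$ is $(2/n)$-Lipschitz. Adding~\eqref{eq:growth} for the two
objectives gives
\[
\lambda\|u-v\|^2\le(\vartheta_S-\vartheta_{S'})(u)-(\vartheta_S-\vartheta_{S'})(v)
\le\frac2n\|u-v\|.
\]

(iii) Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy. Since
$\Exp\,\vartheta_S(\bar w_S)\le\vartheta_\cD(\bar w_\cD)$, inequality~\eqref{eq:growth}
and part (ii) give
\[
\frac\lambda2\Exp\|\bar w_S-\bar w_\cD\|^2
\le\Exp[L_\cD(\bar w_S)-L_S(\bar w_S)]
=\frac1n\sum_i\Exp[\ell(\bar w_{S^{(i)}},z_i)-\ell(\bar w_S,z_i)]\le\frac2{\lambda n}.
\]
So $\|\bar w_S-\bar w_\cD\|$ has mean at most $2/(\lambda\sqrt n)$. By (ii) and
McDiarmid's inequality, it exceeds its mean by $x$ with probability at most
$\exp(-\lambda^2nx^2/2)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:private}}
\begin{proof}
The output is a function of the transcript $(\tilde h,(y_{t,j})_{t,j})$, so it suffices
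to show that the transcript is private. Fix its value. This fixes every matrix
$A_{t,j}$, in a way that does not depend on $S$.

Given $\eta_0,\dots,\eta_J$, the density of the transcript is the Laplace density of
$\tilde h-h$ times the successive conditional Gaussian densities of the $y_{t,j}$. The
$\eta_j$ are independent. After averaging over them, the density is a constant times
\[
e^{-\eps\|\tilde h-h\|_1/16}\prod_{j=0}^JQ_j(h),\qquad
Q_j(h)=\Exp_{\eta_j}\exp\Big(-\sum_{t=1}^T
\frac{\|y_{t,j}-A_{t,j}(h+\eta_j)\|^2}{2\sigma_j^2}\Big).
\]
Stack the matrices $A_{t,j}/\sigma_j$, for $t\le T$, into one matrix. Its columns have
norm at most $\sqrt T/\sigma_j=\mu_j$, so Lemma~\ref{lem:smooth} applies to $Q_j$.
Neighboring histograms are at $\ell_1$ distance at most $2$. The logarithm of the
density therefore changes by at most
\[
\frac\eps8+\sum_j6\mu_j\sqrt{\ln(1/p_j)}
=\frac\eps8+\frac\eps{32}\sum_j2^{-j/2}\le\frac\eps4.\qedhere
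\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:band}}
\begin{proof}
The first claim is the operator norm bound in~\eqref{eq:bands}. Since $\Lambda\ge1$, we
have $\ln(1/p_j)=2\Lambda+j\ln16\le3(j+1)\Lambda$. By~\eqref{eq:param},
\begin{equation}\label{eq:mu}
\frac{k}{(n\mu_j)^2}\le C(j+1)2^j\frac{k\Lambda}{(n\eps)^2}=C(j+1)2^j\tau_n^2.
\end{equation}
Also $\Exp\|\eta_j\|^2=2p_jN/\mu_j^2$. Minkowski's inequality and~\eqref{eq:mu} give
\[
\sqrt{\Exp\,\Gamma^2}\le\sum_j2^j\sqrt{\frac Nk}\,\frac{\sqrt{2p_jN}}{n\mu_j}
=\frac{\sqrt2}{e}\sum_j2^{-j}\frac{\sqrt k}{n\mu_j}
\le C\tau_n\sum_{j\ge0}2^{-j/2}\sqrt{j+1}.
\]
Similarly,
\[
\sum_j4^{1-j}k\,\frac{\sigma_j^2}{n^2}=4T\sum_j4^{-j}\frac{k}{(n\mu_j)^2}
\le CT\tau_n^2\sum_{j\ge0}(j+1)2^{-j}.
\]
Both series converge.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mw}}
\begin{proof}
Only the high-dimensional case needs proof. There $k=n\eps<N$ and
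$\tau_n^2=\Lambda/(n\eps)$. Let $q=h/n$ and $\Phi_t=\KL(q\,\|\,q_t)\ge0$.

We first bound $\Exp\,\Phi_1$. Put $m_z=|\tilde h_z|+16/\eps$, so that
\[
\Phi_1=\sum_zq(z)\ln\frac{h_z}{m_z}+\ln\frac{\|m\|_1}{n}.
\]
From $h_z\le|\tilde h_z|+|\nu_z|$ we get $h_z/m_z\le1+\eps|\nu_z|/16$, and the right
side has mean $2$. Also $\Exp\|m\|_1\le n+32N/\eps$. By Jensen's inequality,
\[
\Exp\,\Phi_1\le\ln2+\ln(1+32N/k)\le5\Lambda.
\]

Let $\Exp_t$ denote expectation conditional on $\nu$, on all the $\eta_j$, and on the
Gaussian vectors drawn before step $t$. Put $e_t=A_{t,0}\eta_0/n$ and $x_t=r_t-e_t$.
Both are fixed under this conditioning, and $\|e_t\|\le\Gamma$. The vector used in the
update is
\[
x_t'=v_t-y_{t,0}/n=x_t-\sigma_0\xi_{t,0}/n,
\]
and
\[
\Phi_{t+1}-\Phi_t=\kappa\ip{A_{t,0}q}{x_t'}
+\ln\sum_zq_t(z)e^{-\kappa\ip{a_{t,z}}{x_t'}}.
\]
Move $\Exp_t$ inside the logarithm by Jensen's inequality. Since $\|a_{t,z}\|\le1$, the
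Gaussian part contributes at most $\kappa^2\sigma_0^2/(2n^2)$. Since
$|\ip{a_{t,z}}{x_t}|\le\|x_t\|$, Hoeffding's lemma gives
\[
\ln\sum_zq_t(z)e^{-\kappa\ip{a_{t,z}}{x_t}}
\le-\kappa\ip{A_{t,0}q_t}{x_t}+\frac{\kappa^2}2\|x_t\|^2.
\]
As $\kappa\le1$, we obtain
\[
\Exp_t\Phi_{t+1}-\Phi_t
\le-\kappa\ip{r_t}{x_t}+\frac\kappa2\|x_t\|^2+\frac{\kappa^2\sigma_0^2}{2n^2}
=\frac\kappa2\big(\|e_t\|^2-\|r_t\|^2\big)+\frac{\kappa^2\sigma_0^2}{2n^2}.
\]
Take expectations, sum over $t$, and use $\kappa T=n\eps=k$:
\[
\frac1T\sum_t\Exp\|r_t\|^2
\le\Exp\,\Gamma^2+\frac{10\Lambda}{n\eps}+\frac{k}{(n\mu_0)^2}.
\]
Each term is at most $C\tau_n^2$, by Lemma~\ref{lem:band} and~\eqref{eq:mu}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:accurate}}
\begin{proof}
Let $\mathcal J$ be the set of bands whose noisy answers enter $\hat g_t$ directly. It is
$\{0,\dots,J\}$ in the low-dimensional case and $\{1,\dots,J\}$ otherwise. Then
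$\hat g_t=A_th/n+b_t+\zeta_t$, where
\[
b_t=r_t+\frac1n\sum_{j\in\mathcal J}A_{t,j}\eta_j,\qquad
\zeta_t=\frac1n\sum_{j\in\mathcal J}\sigma_jP_{t,j}\xi_{t,j}.
\]
Under the conditioning $\Exp_t$ of the previous proof, $b_t$ is fixed and $\zeta_t$ has
mean zero. Every $j\in\mathcal J$ has $\operatorname{rank}P_{t,j}\le4^{1-j}k$, and
$\|b_t\|\le\|r_t\|+\Gamma$. Lemmas~\ref{lem:band} and~\ref{lem:mw} therefore give
\begin{equation}\label{eq:errors}
\Exp_t\|\zeta_t\|^2\le CT\tau_n^2,\qquad
\frac1T\sum_t\Exp\|b_t\|^2\le C\tau_n^2.
\end{equation}

Let $G_t=A_th/n+\lambda(w_t-c)$. Since $w_t\in K$, we have $\|G_t\|\le2$. The
subgradient inequality for $L_S$, followed by~\eqref{eq:growth}, gives
\[
\ip{G_t}{w_t-\bar w_S}
\ge\vartheta_S(w_t)-\vartheta_S(\bar w_S)+\frac\lambda2\|w_t-\bar w_S\|^2
\ge\lambda\|w_t-\bar w_S\|^2.
\]
We also have
$2|\ip{b_t}{w_t-\bar w_S}|\le\lambda\|w_t-\bar w_S\|^2+\|b_t\|^2/\lambda$.

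Write $\gamma_t=2/(\lambda(t+1))\le1/\lambda$ and $D_t=\Exp\|w_t-\bar w_S\|^2$. By
Lemma~\ref{lem:stable}(i), $\bar w_S\in K$, so projecting onto $K$ does not increase the
distance to $\bar w_S$. Expanding the square, we get
\begin{align*}
D_{t+1}&\le(1-\gamma_t\lambda)D_t+\frac{\gamma_t}{\lambda}\Exp\|b_t\|^2
+\gamma_t^2\big(8+2\Exp\|b_t\|^2+CT\tau_n^2\big)\\
&\le\frac{t-1}{t+1}D_t+\frac{3\gamma_t}{\lambda}\Exp\|b_t\|^2
+\gamma_t^2(8+CT\tau_n^2).
\end{align*}
Multiply by $t(t+1)$ and sum over $t\le T$. The terms in $D_t$ telescope, leaving
\[
\lambda^2D_{T+1}\le\frac6T\sum_t\Exp\|b_t\|^2+\frac{4(8+CT\tau_n^2)}{T}.
\]
Finally, $\tau_n\ge1/n$ because $k\Lambda\ge1$ and $\eps\le1$. So $1/T\le\tau_n^2$, and
\eqref{eq:errors} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:release}}
\begin{proof}
In step~1 the data are not used and $\tau_n=1$. The bound is
Lemma~\ref{lem:stable}(i).

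In step~2 we cannot have $k=N$, since that would give $\Lambda=1<k$. Thus $k=d$ and
$\tau_n=d/(n\eps)$. Privacy follows from Lemma~\ref{lem:stable}(ii) and the triangle
inequality. The variable $Y=\eps\lambda n\|x\|/2$ has the Gamma distribution with shape
$d$ and scale $1$, so $\Exp\,e^{Y/2}=2^d$. By Markov's inequality,
$Y\le2d+2\ln(1/\delta)$ with probability at least $1-\delta$. Projecting onto $\cH$ does
not increase the distance to $\bar w_S$.

In step~3, let $M_S$ be the output law of Algorithm~\ref{alg:band}. The accepted point
lies in a set $E$ with probability
\[
\frac{\int_Ea_S\,dM_S}{\int a_S\,dM_S}.
\]
When $S$ is replaced by a neighbor, $M_S$ changes by a factor of at most $e^{\eps/4}$,
by Proposition~\ref{prop:private}. So does $a_S$, by Lemma~\ref{lem:stable}(ii). Each
integral thus changes by a factor of at most $e^{\eps/2}$, and the ratio by at most
$e^\eps$.

By Proposition~\ref{prop:accurate} and Markov's inequality, $a_S=1$ on a set of
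$M_S$-measure at least $3/4$. So the denominator is at least $3/4$. On the set where
\[
\|w-\bar w_S\|>\frac{2C_1\tau_n}{\lambda}+\frac{8\ln(2/\delta)}{\eps\lambda n}
\]
we have $a_S\le\delta/2$. This set therefore has probability at most $\delta$.

The last claim follows from the first and Lemma~\ref{lem:stable}(iii), each used with
$\delta/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}
\begin{proof}
A record belongs to at most one block. The earlier outputs do not depend on it, the
call on its block is $\eps$-DP for every center, and the later calls do not read it.
This proves privacy.

Write $\alpha=\alpha_n(\delta)$. Put $u_0=u$, and for $i\ge1$ let $u_i$ minimize
$L_\cD(w)+\frac{\lambda_i}2\|w-c_{i-1}\|^2$ over $\cH$. The block $S_i$ is independent
of $c_{i-1}$ and has at least $2^{-i-1}n$ records. Apply Theorem~\ref{thm:release}
conditionally on $c_{i-1}$, with failure probability $2^{-i}\delta$. By~\eqref{eq:scale}
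and a union bound, with probability at least $1-\delta$,
\[
\|c_i-u_i\|\le C(i+1)2^i\alpha/\lambda_i\qquad\text{for }i=1,\dots,I.
\]
The definition of $u_i$ gives
$L_\cD(u_i)-L_\cD(u_{i-1})\le\frac{\lambda_i}2\|u_{i-1}-c_{i-1}\|^2$. Sum these
inequalities, and use the Lipschitz condition to pass from $u_I$ to $c_I$:
\begin{align*}
L_\cD(c_I)-L_\cD(u)
&\le\frac\lambda2\|u-c_0\|^2+\sum_{i=1}^{I-1}8\lambda_i\|c_i-u_i\|^2+\|c_I-u_I\|\\
&\le\frac\lambda2\|u-c_0\|^2+\frac{C\alpha^2}\lambda\sum_{i\ge1}(i+1)^24^{-i}
+\frac{C\alpha}{\lambda}(I+1)8^{-I}.
\end{align*}
The series converges, and $(I+1)8^{-I}\le4^{-I}\le4/n^2\le4\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strong}}
\begin{proof}
Scale the loss so that $\rho=1$. At the midpoint of $u,v\in\cH$, strong convexity and
the Lipschitz condition give $\frac\lambda8\|u-v\|^2\le\frac12\|u-v\|$. So $\cH$ has
diameter at most $4/\lambda$. If $\alpha=\alpha_n(\delta)\ge1$, any fixed output
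suffices. Otherwise $n\ge4$. Let $w^*$ minimize $L_\cD$.

Fix $c\in\cH$. The loss
$\tilde\ell(w,z)=\frac15\big(\ell(w,z)-\frac\lambda2\|w-c\|^2\big)$ is convex and
$1$-Lipschitz on $\cH$. With center $c$ and parameter $\lambda/5$, its regularized
population objective is $L_\cD/5$, whose minimizer is $w^*$. Run
Algorithm~\ref{alg:release} for this loss on the first $\lfloor n/2\rfloor$ records. By
Theorem~\ref{thm:release} and~\eqref{eq:scale}, its output $c_0$ satisfies
$\|c_0-w^*\|\le C\alpha/\lambda$ with probability at least $1-\delta/2$.

Now run Algorithm~\ref{alg:local} for $\ell$ on the other records, with center $c_0$ and
parameter $\lambda$. Lemma~\ref{lem:local}, used with $u=w^*$ and $\delta/2$, bounds the
excess error by $C\alpha^2/\lambda$. The two stages read disjoint records, so the
learner is $\eps$-DP.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
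Scale the loss so that $\rho=1$, and write $\alpha=\alpha_n(\delta)$. If $\alpha\ge1$,
any fixed output has excess error at most $2R$. Otherwise $n\ge2$, and we run
Algorithm~\ref{alg:local} from any fixed $c_0\in\cH$ with $\lambda=\alpha/R$. Apply
Lemma~\ref{lem:local} to a minimizer $u$ of $L_\cD$. Since $\|u-c_0\|\le2R$, the excess
error is at most $2R\alpha+CR\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
A \emph{hard family of strength $s$} consists of a map $x$ from $Z$ to the unit ball of
$\Real^d$ and finitely many distributions $\cD_v$ with two properties. First,
$\Exp_{\cD_v}x(z)=s\theta_v$ for unit vectors $\theta_v$ at pairwise distance at least
$1/2$. Second, no $\eps$-DP algorithm identifies every $v$ from $n$ samples of $\cD_v$
with probability at least $1-\delta$. Records not mentioned in a construction are mapped
to zero and have probability zero.

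\medskip\noindent\emph{Reduction.}
Given such a family, take $\ell(w,z)=-\rho\ip{w}{x(z)}$ on the ball of radius $R$. The
excess error under $\cD_v$ is
\[
\rho Rs\big(1-\ip{w/R}{\theta_v}\big)\ge\frac{\rho Rs}2\|w/R-\theta_v\|^2.
\]
An excess error below $\rho Rs/32$ puts $w/R$ at distance less than $1/4$ from
$\theta_v$, which identifies $v$.

For the strongly convex case, take
$\ell(w,z)=\frac\lambda2\|w\|^2-\frac\rho2\ip{w}{x(z)}$ on the ball of radius
$\rho/(2\lambda)$, where it is $\rho$-Lipschitz. The excess error is
$\frac\lambda2\|w-\frac{\rho s}{2\lambda}\theta_v\|^2$, and a value below
$\rho^2s^2/(128\lambda)$ identifies $v$. It remains to find a hard family of strength
$\Omega(\min\{1,\alpha_n(\delta)\})$.

We will use group privacy in the following form. Suppose that random training sets
$S,S'$ can be coupled to differ in at most $\beta$ positions on average. They differ in
more than $4\beta$ positions with probability at most $1/4$. Hence every $\eps$-DP
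mechanism satisfies
\begin{equation}\label{eq:group}
\Pr[\mathcal M(S')\in E]\ge e^{-4\eps\beta}\big(\Pr[\mathcal M(S)\in E]-1/4\big).
\end{equation}

\medskip\noindent\emph{The terms in $\delta$.}
Map two records to a unit vector and its negative. For $s\le1/2$, let $\cD_\pm$ give the
first record probability $(1\pm s)/2$ and the second the remainder. Then
$\KL(\cD_+\|\cD_-)=s\ln\frac{1+s}{1-s}\le4s^2$.

Suppose that an $\eps$-DP test errs with probability at most $\delta$ under each
distribution. The Bretagnolle--Huber inequality says that the two error probabilities of
any test between laws $P$ and $Q$ sum to at least $\frac12e^{-\KL(P\|Q)}$. It gives
$\delta\ge\frac14e^{-4ns^2}$. Inequality~\eqref{eq:group} with $\beta=ns$ gives
$\delta\ge\frac14e^{-4\eps ns}$. Since $\delta\le1/16$, both $8ns^2$ and $8\eps ns$ must
be at least $\ln(1/\delta)$. The family is therefore hard for
\[
s=\min\left\{\frac12,\ \frac19\max\left\{\sqrt{\frac{\ln(1/\delta)}n},\
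\frac{\ln(1/\delta)}{n\eps}\right\}\right\}.
\]
If $k\le10^4$, then $\tau_n\le10^4/(n\eps)$, and this family already suffices.

\medskip\noindent\emph{The term $\tau_n$.}
Assume $k>10^4$, and put
\[
l=\min\{k,\Lambda\},\qquad b=\lfloor l\rfloor,\qquad
m=\Big\lceil\frac k{4l}\Big\rceil,\qquad M=\max\{2,\lfloor e^{b/16}\rfloor\}.
\]
Since $1\le l\le k$, we have $m\le k/l$, and so $mb\le d$. We also have
$\ln M\ge b/32\ge l/64$. If $N$ is finite, then $M\le2N/k$ and $m\le k/3$, so
$mM+1\le N$.

There are $M$ unit vectors in $\Real^b$ with pairwise inner products at most $1/2$. For
$M=2$, take an antipodal pair. Otherwise take random normalized sign vectors: by
Hoeffding's inequality each pair fails with probability at most $e^{-b/8}$, and there
are fewer than $e^{b/8}$ pairs. Place a copy of these vectors in each of $m$ orthogonal
$b$-dimensional subspaces of $\Real^d$. Assign one record to each of the resulting
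vectors $x_{i,a}$, where $i\le m$ and $a\le M$. Assign one further \emph{null} record to
the zero vector.

A uniform word in $\{1,\dots,M\}^m$ agrees with a fixed word in more than $3m/4$
positions with probability at most
\[
\min\{e^{-m/8},\ 2^mM^{-3m/4}\}\le M^{-m/12}.
\]
Here we use the first bound (Hoeffding) for $M\le4$ and the second (a union bound) for
$M>4$. Greedy selection thus gives a set $V$ of words at pairwise Hamming distance at
least $m/4$, with $\ln|V|\ge\frac m{12}\ln M\ge k/3072$.

Let $p=k/(10^5n\eps)\le1$. For $v\in V$, let $\cD_v$ give probability $p/m$ to the
record of each $x_{i,v_i}$, and probability $1-p$ to the null record. Its mean vector is
$s\theta_v$, where
\[
\theta_v=\frac1{\sqrt m}\sum_ix_{i,v_i},\qquad
s=\frac p{\sqrt m}\ge\frac{\sqrt{kl}}{10^5n\eps}=\frac{\tau_n}{10^5}.
\]
Each $\theta_v$ is a unit vector. Each position in which $v$ and $v'$ differ contributes
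at least $1/m$ to $\|\theta_v-\theta_{v'}\|^2$, so the pairwise distances are at least
$1/2$.

Suppose that an $\eps$-DP algorithm identifies every $v$ with probability at least
$1-\delta$. Apply~\eqref{eq:group} with $\beta=np$, taking $S'$ to consist of null
records only. On $S'$ the algorithm must output each $v\in V$ with probability at least
$\frac12e^{-4\eps np}$. These events are disjoint, so
\[
\frac{k}{3072}\le\ln|V|\le\ln2+\frac{4k}{10^5}.
\]
This is false for $k>10^4$, so the family is hard. The stronger of our two families has
strength $\Omega(\min\{1,\alpha_n(\delta)\})$.
\end{proof}

\end{document}
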